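\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VCD}{\mathrm{VCD}}

\begin{document}

\title{Recursive Teaching of Stars, Connected Sets, \\ Paths and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concept class of VC-dimension $d$ can have recursive teaching dimension
of order $d^2$. Simon~\cite{S2025} stated that, for the stars and for the
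connected sets of a graph, this dimension is $d-1$ or $d$, and he asked
about paths and cycles. We show that the paths and the cycles of any graph
have recursive teaching dimension $O(d\log d)$ and sample compression
schemes of size $O(d\log^2 d)$. We also determine the recursive teaching
dimension exactly for the stars of any graph and for the connected sets
of any connected graph. For the connected sets of a disconnected graph,
the stated bound needs a correction: the value $d+1$ occurs.
\end{abstract}

\section{Introduction} \label{sec:intro}

The recursive teaching dimension $\RTD(\cC)$, introduced
in~\cite{ZLHZ2011}, measures how many well-chosen examples are needed to
identify the concepts of a class $\cC$ when the easiest concepts are dealt
with first. Much of the work on this parameter compares it with the
VC-dimension $\VCD(\cC)$ and was prompted by a question of Simon and
Zilles~\cite{SZ2015}:
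\begin{description}
\item[RTD-Conjecture:] Finite classes satisfy $\RTD(\cC)=O(\VCD(\cC))$.
\end{description}
Write $d=\VCD(\cC)$. The bound $\RTD(\cC)=O(d^2)$ was proved
in~\cite{HWLW2017}. Chen, Liang and Wang~\cite{CLW2026} recently showed
that it is tight, so the conjecture is false in general; see
also~\cite{R2026}. A subquadratic bound must therefore use some structure
of the class. For instance, $\RTD(\cC)\le d$ for intersection-closed
classes~\cite{DFSZ2014}, and $\RTD(\cC)=O(d\log^2(2+L/d))$ for classes of
Littlestone dimension $L$~\cite{ZRL2026}. For sample compression, the best
general bound in terms of $d$ that we know of is
$O(d^2\log^2 d)$~\cite{CGJ2026}.

Graphs are a natural source of structured classes, and the VC-dimension
of these classes was studied in~\cite{KKRUW1997}. The main result of
Simon~\cite{S2025} says that
\begin{equation} \label{eq:simon}
\VCD(\cC)-1 \le \RTD(\cC) \le \VCD(\cC)
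\end{equation}
if $\cC$ consists of the stars, or of the connected sets, of a graph.
He asks whether the RTD-conjecture holds for paths and cycles, and whether
graph-induced classes have small compression schemes. We sharpen, correct
and extend his result.
\begin{itemize}
\item
For the stars of any graph, and for the connected sets of any connected
graph, we determine the exact value of the RTD
(Theorems~\ref{th:star} and~\ref{th:con}).
\item
For connected sets, the upper bound in~(\ref{eq:simon}) fails on two
disjoint copies of $K_{3,3}$ (Example~\ref{ex:counter}). Its proof
in~\cite{S2025} has a gap for connected graphs too. For these we establish
the bound by a different argument (Corollary~\ref{cor:con}).
\item
For the paths and for the cycles of any graph, we prove that
\[ \RTD(\cC)=O(d\log d) \enspace , \]
and we obtain compression schemes of size $O(d\log^2 d)$
(Theorem~\ref{th:path} and Corollary~\ref{cor:compression}).
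\end{itemize}
To our knowledge, nothing better than the general bounds was known for
paths and cycles. The result of~\cite{ZRL2026} gives no bound in terms of
$d$ alone here: the subpaths of a path have VC-dimension at most $2$ but
unbounded Littlestone dimension. Our bound misses the linear one that
Simon asks for by a factor $\log d$, and we do not know whether this
factor is needed.

\medskip\noindent
Section~\ref{sec:facts} collects terminology and tools.
Section~\ref{sec:graphs} treats stars, connected sets, and then paths and
cycles. It ends with some open questions.

\section{Definitions, Notation and Tools} \label{sec:facts}

We write $\triangle$ for the symmetric difference of sets. Logarithms are
binary, and all constants hidden in the $O$-notation are absolute.

\subsection{Graphs}

Graphs are finite and simple. Paths and cycles need not be induced, and
``disjoint'' means vertex-disjoint. For a vertex set $X$, let $N(X)$
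consist of $X$ and all its neighbors, and let $\partial X=N(X)\sm X$ be
the \emph{boundary} of $X$. Besides Menger's theorem, we use three
classical facts.
\begin{itemize}
\item
(Erd\H{o}s--Szekeres) A sequence of $n^2$ distinct numbers has a monotone
subsequence of length $n$.
\item
If a family of nonempty intervals in a finite linear order has no $m+1$
pairwise disjoint members, then at most $m$ points meet all its members.
\item
A connected graph has a \emph{depth-first tree} with any prescribed root.
This is a rooted spanning tree such that every edge of the graph joins a
vertex to one of its ancestors.
\end{itemize}

\subsection{Concept Classes and Their Dimensions}

A \emph{concept class} $\cC$ is a family of subsets of a finite domain
$\cX$. Its \emph{traces} on $S\seq\cX$ are the sets $C\cap S$ with
$C\in\cC$. The set $S$ is \emph{shattered} if all its subsets are traces,
and $\VCD(\cC)$ is the largest size of a shattered set. The \emph{dual
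VC-dimension} $\VCD^*(\cC)$ is the largest $m$ for which there are $m$
concepts such that each of the $2^m$ membership patterns is attained by
some point of $\cX$.

Suppose that $\VCD(\cC)\le d$ with $d\ge1$. We need two standard results.
\begin{itemize}
\item
(Sauer--Shelah~\cite{S1972,SH1972}) For $n\ge d$, the class $\cC$ has at
most $(en/d)^d$ traces on any set of at most $n$ points.
\item
($\varepsilon$-nets~\cite{BEHW1989}) Some set of $O(d)$ points meets every
member of $\cC$ that has more than $|\cX|/4$ elements.
\end{itemize}

\subsection{Recursive Teaching}

A \emph{sample} is a set of points labeled as positive or negative
examples. Its \emph{version space} in $\cC$ consists of the concepts that
contain all positive and no negative examples. A \emph{teaching set} for
$C\in\cC$ is a set on which no other concept has the same trace as $C$.
Let $\TD_{min}(\cC)$ be the least size of a teaching set for any member of
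$\cC$. We take the following characterization from~\cite{DFSZ2014} as the
definition of the recursive teaching dimension:
\[
\RTD(\cC)=\max_{\eset\ne\cC_0\seq\cC}\TD_{min}(\cC_0) \enspace .
\]
We say that $m$ examples \emph{narrow} $\cC_0$ to $\cC_1$ if $\cC_1$ is
nonempty and is the version space in $\cC_0$ of a sample of size at most
$m$. Narrowing steps can be composed. Thus $\RTD(\cC)\le m$ iff every
nonempty subclass can be narrowed to a single concept with $m$ examples
in total.

The next lemma, with $\log^2 n$ in place of $\log n$, follows
from~\cite{ZRL2026}. A direct argument saves one logarithm.

\begin{lemma} \label{lem:small}
Let $d\ge1$ and $n\ge2$. If $\VCD(\cC)\le d$ and all concepts in $\cC$
have at most $n$ elements, then $\RTD(\cC)=O(d\log n)$.
\end{lemma}

\begin{proof}
Let $C$ be a largest member of a subclass $\cC_0$. The sets $C\sm C'$ with
$C'\in\cC_0$ form a class of VC-dimension at most $d$ over the domain $C$.
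Choose $O(d)$ points of $C$ that meet all such sets of size greater than
$|C|/4$, and present them as positive examples. The version space contains
$C$, and each of its members $C'$ satisfies
$|C'\sm C|\le|C\sm C'|\le n/4$.

Now replace each such $C'$ by $C'\triangle C$. This changes neither the
VC-dimension nor the teaching sets, and all concepts now have size at most
$n/2$. After $\lfloor\log n\rfloor+1$ rounds, only the empty concept is
left.
\end{proof}

\section{Teaching Classes That Are Induced by Graphs} \label{sec:graphs}

For a graph $G=(V,E)$, we consider four classes over the domain $V$:
\begin{eqnarray*}
\cC_{star}(G) & = & \{X:\ x\in X\seq N(x)\mbox{ for some vertex $x$}\} \\
\cC_{con}(G) & = & \{X\ne\eset:\ \mbox{$X$ induces a connected subgraph}\} \\
\cC_{path}(G) & = & \{V(P):\ \mbox{$P$ is a path in $G$}\} \\
\cC_{cyc}(G) & = & \{V(Z):\ \mbox{$Z$ is a cycle in $G$}\}
\end{eqnarray*}
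The members of $\cC_{con}(G)$ are called \emph{connected sets}. The empty
set is excluded, as in the displayed definition and the examples
of~\cite{S2025}. Since the text of~\cite{S2025} counts it as connected, we
also describe the effect of adding it.

\subsection{Stars as Concepts}

Let $\Delta$ be the maximum degree of $G$. It is shown in~\cite{S2025} that
\[
\Delta\le\RTD(\cC_{star}(G))\le\VCD(\cC_{star}(G))\le\Delta+1 \enspace .
\]
Following that paper, we group the vertices of degree $\Delta$ into classes
$V_1,\ldots,V_m$ according to their closed neighborhoods
$N_1,\ldots,N_m$, and we put $V'_i=N_i\sm V_i$. The sets $N_i$ are exactly
the concepts of size $\Delta+1$. We also borrow the observation
\begin{equation} \label{eq:center}
v\in N_i \mbox{ and } V'_i\seq N(v) \quad\Longrightarrow\quad v\in V_i
\enspace .
\end{equation}
Indeed, $N(v)$ then contains $V_i$ as well, and so it equals $N_i$.

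\begin{theorem} \label{th:star}
For any graph $G$: $\RTD(\cC_{star}(G))=\Delta+1$ if $V'_i=V'_j$ for some
$i\ne j$, and $\RTD(\cC_{star}(G))=\Delta$ otherwise.
\end{theorem}

\begin{proof}
Suppose that $V'_i=V'_j$ with $i\ne j$. Then $V_j\cap N_i=\eset$. Let
$\cC_0$ consist of the stars $S\cup T$, where $T\seq V'_i$ and $S$ is a
nonempty subset of $V_i$ or of $V_j$. Consider a member with, say,
$S\seq V_i$. Flipping the label of a vertex $v\in N_i$ gives another member
unless $S=\{v\}$. So either a teaching set contains all of $N_i$, or
$S=\{v\}$ and it contains $N_i\sm\{v\}$. In the second case it needs a
further vertex to exclude $V_j\cup T$. Hence
$\TD_{min}(\cC_0)\ge\Delta+1$.

Now suppose that the sets $V'_i$ are pairwise distinct, and let $\cC_0$ be
any nonempty subclass. If an inclusion-maximal member has at most $\Delta$
elements, these form a teaching set for it. Otherwise every member is
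contained in some $N_j\in\cC_0$. Choose $N_i\in\cC_0$ with $|V'_i|$ as
large as possible.

We claim that every $X\in\cC_0$ containing $V'_i$ lies in $N_i$. If not,
then $X\seq N_j\in\cC_0$ with $j\ne i$. By~(\ref{eq:center}), no vertex of
$V_j$ belongs to $N_i$. Hence $V'_i\seq V'_j$, and the choice of $i$ forces
$V'_i=V'_j$, a contradiction.

Let $X$ be minimal among the members that contain $V'_i$. By the claim,
$V'_i\cup(V_i\sm X)$ is a teaching set for $X$. By~(\ref{eq:center}), a
center of the star $X$ lies in $V_i$, so this teaching set has size at
most $\Delta$.
\end{proof}

\begin{example}
Let $G$ be $K_{3,3}$ with one edge added. Then $\Delta=4$ and $m=1$, so the
RTD is $4$, while the VC-dimension is $5$ by~\cite[Theorem~3.3]{S2025}.
The five-vertex graph used for this purpose in~\cite[Examples~3.5]{S2025}
has two vertices of maximum degree $3$ with the same boundary. Its RTD is
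therefore $4$ and not $3$.
\end{example}

\subsection{Connected Sets as Concepts}

Let $\ell=\ell(G)$ be the largest size of the boundary of a connected set.
For a connected graph with at least three vertices, this is the maximum
number of leaves of a spanning tree. A connected set $X$ is called
\emph{full} if $|\partial X|=\ell$. Two distinct full sets with the same
boundary are called \emph{twins}. It is known~\cite{KKRUW1997,S2025} that
\begin{equation} \label{eq:ell}
\VCD(\cC_{con}(G)),\ \RTD(\cC_{con}(G))\ \in\ \{\ell,\ell+1\} \enspace .
\end{equation}
We recall the reasons, which remain valid when $\eset$ is added. For a full
set $X$, the concepts $X\cup S$ with $S\seq\partial X$ give both lower
bounds. A minimal nonempty member $X$ of a subclass is taught by
$\partial X$ and one vertex of $X$. Finally, if $S$ is shattered and
$x\in S$, then the component of $x$ in $G-(S\sm\{x\})$ has boundary
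$S\sm\{x\}$.

The following example contradicts~\cite[Theorem~3.17]{S2025}.

\begin{example} \label{ex:counter}
Let $G$ consist of two disjoint copies of $K_{n,n}$, where $n\ge3$. With
or without the empty concept,
\[
\VCD(\cC_{con}(G))=2n-2 \quad\mbox{and}\quad \RTD(\cC_{con}(G))=2n-1
\enspace .
\]
\end{example}

\begin{proof}
Here $\ell=2n-2$. A shattered set lies in one copy. Any $2n-1$ vertices of
a copy include one whole side and two vertices $a,a'$ of the other side,
and no connected set has trace $\{a,a'\}$ on them. So the VC-dimension is
$2n-2$.

Let $\cC_0$ consist of the sets that lie in one copy and meet both of its
sides. For $X\in\cC_0$, each side of its copy has at least $n-1$ vertices
$v$ with $X\triangle\{v\}\in\cC_0$, and it has $n$ such vertices unless $X$
meets it only once. All these vertices belong to every teaching set for
$X$. So a teaching set of size at most $2n-2$ would consist of negative
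examples from the copy of $X$. It would then fail to exclude the members
of the other copy. Now apply~(\ref{eq:ell}).
\end{proof}

The teacher in~\cite{S2025} presents only the boundary of a full set. This
can fail in a connected graph as well. On the path with vertices
$1,\ldots,6$, each of the full sets $\{2\}$ and $\{5\}$ is consistent with
the sample for the other. The next lemma shows that, in the absence of
twins, such a conflict requires a vertex of degree $1$. Its first step is
the tree-growing argument of~\cite[Lemma~3.8]{S2025}.

\begin{lemma} \label{lem:touch}
Let $G$ be a connected graph of minimum degree at least $2$ without twins.
Then $Y\cap N(X)\ne\eset$ for any two full sets $X$ and $Y$.
\end{lemma}

\begin{proof}
If $Z$ is full and $w\in\partial Z$, then $w$ has at most one neighbor
outside $N(Z)$, because $|\partial(Z\cup\{w\})|\le\ell$. If it has one,
then $Z\cup\{w\}$ is full again.

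Assume that $Y$ lies in a component $D$ of $G-N(X)$. We have
$\eset\ne\partial D\seq\partial X$. Any $w\in\partial D$ has exactly one
neighbor $y_1$ outside $N(X)$. In turn, $y_1$ has at most one neighbor
$y_2$ outside $N(X)\cup\{y_1\}$, and so on. It follows that $D$ induces a
path. Moreover, each vertex of $\partial D$ has exactly one neighbor in
$D$, and this neighbor is an end of the path.

The set $Y$ is a subpath of $D$. For each end $y$ of $D$ that is not in
$Y$, the set $\partial Y$ contains one vertex of $D$. On the other hand,
$y$ has a neighbor in $\partial D$, and this neighbor is adjacent to no
other vertex of $D$. Hence
$\ell=|\partial Y|\le|\partial D|\le|\partial X|=\ell$. So $D$ and $X$ are
twins, a contradiction.
\end{proof}

\begin{theorem} \label{th:con}
For any connected graph $G$: $\RTD(\cC_{con}(G))=\ell+1$ if $G$ has twins,
and $\RTD(\cC_{con}(G))=\ell$ otherwise. In the first case, the
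VC-dimension is $\ell+1$ too.
\end{theorem}

\begin{proof}
Twins $X,Y$ with boundary $B$ are distinct components of $G-B$. The
concepts $X\cup S$ and $Y\cup S$ with $S\seq B$ shatter $B\cup\{x\}$ for
any $x\in X$. Within this subclass, every teaching set contains $B$ and a
further vertex. By~(\ref{eq:ell}), both dimensions equal $\ell+1$.

Suppose that there are no twins. Graphs with at most two vertices are
trivial, so we may assume that $\ell\ge2$. Given a nonempty subclass
$\cC_0$, we look for a teaching set of size at most $\ell$.
\begin{description}
\item[Case 1:] $G$ has a vertex $v$ of degree $1$. \\
Let $U$ be the union of the members of $\cC_0$. Let $x\in U$ be closest to
$v$, and let $X$ be minimal among the members containing $x$. Then
$\{x\}\cup(\partial X\cap U)$ is a teaching set for $X$. It remains to see
that $|\partial X\cap U|\le\ell-1$. If $x\ne v$, a neighbor of $x$ that is
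closer to $v$ lies in $\partial X\sm U$. If $X=\{v\}$, then
$|\partial X|=1$. If $x=v$ and $X\ne\{v\}$, then $X\sm\{v\}$ is a connected
set with boundary $\partial X\cup\{v\}$.
\item[Case 2:] $G$ has minimum degree at least $2$. \\
If a minimal member $X$ of $\cC_0$ is not full, use $\partial X$ and one
vertex of $X$. Otherwise every member contains a full set. Let $X$ be a
minimal member. A member that avoids $\partial X$ lies either inside $X$
or outside $N(X)$, and Lemma~\ref{lem:touch} rules out the latter. So
$\partial X$ is a teaching set for $X$. \qedhere
\end{description}
\end{proof}

\begin{corollary} \label{cor:con}
For any connected graph $G$, the inequalities~(\ref{eq:simon}) hold for
$\cC_{con}(G)$ and for $\cC_{con}(G)\cup\{\eset\}$.
\end{corollary}

\begin{proof}
By~(\ref{eq:ell}) and Theorem~\ref{th:con}, it remains to consider a graph
without twins and a subclass $\cC_0\ne\{\eset\}$ that contains $\eset$.
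Apply the preceding proof to $\cC_0\sm\{\eset\}$. The resulting sample has
a positive example, and so excludes $\eset$, unless we are in Case~2 and
every nonempty member contains a full set.

In that situation, let $S$ be a minimal set that meets all full sets. It is
a teaching set for $\eset$. By minimality, each $x\in S$ has a full set
$X_x$ with $X_x\cap S=\{x\}$. By Lemma~\ref{lem:touch}, every nonempty
union of these sets is connected. Thus $S$ is shattered by
$\cC_{con}(G)\cup\{\eset\}$.
\end{proof}

\subsection{Paths and Cycles as Concepts}

\begin{theorem} \label{th:path}
Let $G$ be any graph, and let $\cC$ be $\cC_{path}(G)$ or $\cC_{cyc}(G)$.
If $\cC$ is nonempty and $\VCD(\cC)\le d$ with $d\ge2$, then
\[
\RTD(\cC)=O(d\log d) \quad\mbox{and}\quad \VCD^*(\cC)=O(\log d) \enspace .
\]
\end{theorem}

We treat both classes at once. Let $H$ be a graph with a distinguished
edge $st$. A \emph{route} is a path from $s$ to $t$ other than this edge.
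Let $\cR(H)$ be the class of vertex sets of routes.

\begin{lemma} \label{lem:reduction}
It suffices to prove the bounds of Theorem~\ref{th:path} for the classes
$\cR(H)$ with $H$ $2$-connected.
\end{lemma}

\begin{proof}
For paths, add to $G$ two vertices $s,t$ that are adjacent to each other
and to all of $V$. Apart from the constant labels of $s$ and $t$, the class
$\cR(H)$ is $\cC_{path}(G)$.

For cycles, we may restrict attention to those through one vertex $r$.
A teacher achieves this with one positive example, and concepts that attain
all membership patterns have a common vertex. Obtain $H$ by replacing $r$
with adjacent vertices $s,t$, both joined to all neighbors of $r$. The
cycles through $r$ correspond to the routes with at least two inner
vertices. If $\cR(H)$ shatters $S$ and $a,b\in S$ are distinct, then the
routes through $a$ and $b$ shatter $S\sm\{a,b\}$. Hence
$\VCD(\cR(H))\le d+2$.

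Finally, all routes lie in the block of $H$ that contains the edge $st$,
and this block is $2$-connected if a route exists.
\end{proof}

\begin{description}
\item[Standing Assumption:]
$H$ is $2$-connected, $d\ge2$ is an integer, and $\VCD(\cR(H))\le d$.
The edges of $H$ carry distinct powers of $2$ as weights. We identify each
concept with the lightest route that has this vertex set.
\end{description}

The plan is to describe each route by $d^{O(1)}$ features and to apply
Lemma~\ref{lem:small}. Long ladders obstruct such a description, so we
first show that $2d$ examples remove them.

An \emph{ear} of a route $P$ is a path with two distinct ends on $P$ and
with no edge and no inner vertex on $P$. Its \emph{span} is the subpath of
$P$ between its ends.

\begin{lemma} \label{lem:ears}
A route has at most $d$ ears with pairwise disjoint interiors and pairwise
edge-disjoint spans.
\end{lemma}

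\begin{proof}
Given $m\ge2$ such ears, we can replace any selection of the spans by their
ears and obtain a route. Since $H$ is simple, each ear or its span has an
inner vertex. Choosing one such vertex for each ear gives a shattered set
of size $m$.
\end{proof}

\begin{definition}[Ladders]
A \emph{ladder} consists of two disjoint paths, the \emph{rails}, and of
pairwise disjoint paths, the \emph{rungs}. Each rung joins the two rails
and has no inner vertex on them. The rungs occur in the same order on both
rails, and the rails run from the first rung to the last. Any sequence of
consecutive rungs determines a \emph{subladder}. A \emph{bypass} is a path
that joins the two ends of one rail and has no other vertex in the ladder.
\end{definition}

\noindent
Put $q=4d+6$.

\begin{lemma} \label{lem:bypass}
No ladder in $H$ with $q$ rungs has a bypass.
\end{lemma}

\begin{proof}
A bypass and its rail would form a cycle $Z$. The rungs $2j-1$ and $2j$
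determine a cycle $B_j$. The cycles $B_1,\ldots,B_{2d+3}$ are disjoint, and
each meets $Z$ in a path with at least one edge. Let $K$ be the union of
$Z$ and all $B_j$. By Menger's theorem, there are disjoint paths from $s$
and $t$ to $K$ that meet $K$ only in their last vertices $u$ and $v$.

We claim that some $u$--$v$ path in $K$ meets $B_j$ exactly in $Z\cap B_j$
for $d+1$ indices $j$. If $u$ and $v$ lie on the same cycle $B_i$, join
them by disjoint paths in $B_i$ to the ends of $Z\cap B_i$, and follow the
rest of $Z$. Otherwise reroute $Z$ within the at most two cycles $B_i$ that
contain $u$ or $v$, so that it passes through both vertices. At least
$2d+1$ cycles $B_j$ contain neither $u$ nor $v$, and one of the two
$u$--$v$ arcs passes through $d+1$ of them. This proves the claim.

The $u$--$v$ path and the two paths from $s$ and $t$ form a route. The
unused sides of the $d+1$ cycles are ears that contradict
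Lemma~\ref{lem:ears}.
\end{proof}

The use of three disjoint paths in the next proof is in the spirit of
Bondy and Locke~\cite{BL1981}.

\begin{lemma} \label{lem:cut}
Let $A$ be an initial and $B$ a final subladder of a ladder in $H$, with
$3q^3$ rungs strictly between them. Then some two vertices meet all
$A$--$B$ paths in $H$. One of them lies on each of the two rail segments
from $A$ to $B$.
\end{lemma}

\begin{proof}
The second assertion follows from the first. If the first fails, there are
three disjoint $A$--$B$ paths $P_1,P_2,P_3$ with no inner vertex in
$A\cup B$. Divide the rungs between $A$ and $B$ into $3q^2$ disjoint
subladders with $q$ rungs each.

Every $P_j$ meets every such subladder $K$. Otherwise $P_j$, $A$, $B$ and
the two parts of a rail that lead from $K$ to $A$ and $B$ would contain a
bypass of $K$. In each $K$, choose a shortest path that joins two of
$P_1,P_2,P_3$. It has no inner vertex on any of the three.

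At least $q^2$ of the chosen paths join the same pair, say $P_1$ and $P_2$.
By the Erd\H{o}s--Szekeres theorem, $q$ of them are the rungs of a ladder
whose rails are subpaths of $P_1$ and $P_2$. This ladder avoids
$A\cup B\cup P_3$. So $A$, $B$, $P_3$ and the two outer parts of $P_1$
contain a bypass of it, contrary to Lemma~\ref{lem:bypass}.
\end{proof}

\begin{definition}[Pockets and Uniform Classes]
A \emph{pocket} is a connected set $W\seq V(H)\sm\{s,t\}$ that contains a
cycle of $H$ and satisfies $|\partial W|=2$. For $\cQ\seq\cR(H)$, let
$H_\cQ$ be the graph formed by the vertices and edges of the routes in
$\cQ$. We call $\cQ$ \emph{uniform} if every pocket that contains a cycle
of $H_\cQ$ is met by all routes in $\cQ$.
\end{definition}

A route $P$ that meets a pocket $W$ must enter it through one vertex of
$\partial W$ and leave it through the other. Thus $V(P)\cap W$ is the
interior of the subpath $P_W$ of $P$ between these two vertices.

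\begin{lemma} \label{lem:uniform}
Every nonempty subclass of $\cR(H)$ can be narrowed to a uniform class with
$2d$ examples.
\end{lemma}

\begin{proof}
Choose a member $P$ for which the family of pockets it meets is
inclusion-maximal. For these pockets $W$, the sets $V(P)\cap W$ are
intervals of $P$.

Assume that $2d+1$ of the intervals are pairwise disjoint, and keep the
first, the third, and so on. We obtain $d+1$ pockets whose paths $P_W$ are
edge-disjoint. If $W,W'$ are two of them, then $W$ is connected, avoids
$\partial W'$ and is not contained in $W'$. Hence $W\cap W'=\eset$. Each
$W$ contains a cycle, and therefore an edge that is not on $P$. By
$2$-connectivity, this edge lies on an ear of $P$. As
$\partial W\seq V(P)$, the ear has its interior in $W$ and its span in
$P_W$. This contradicts Lemma~\ref{lem:ears}.

So at most $2d$ vertices of $P$ meet all the intervals. Present them as
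positive examples. Every route in the version space meets all pockets that
$P$ meets and, by maximality, no others. The version space is therefore
uniform.
\end{proof}

\begin{lemma} \label{lem:ladder}
If $\cQ$ is uniform, then $H_\cQ$ contains no ladder with
$h=(2d+3)(3q^3+4)+2$ rungs.
\end{lemma}

\begin{proof}
Assume that there is such a ladder. Split its rungs into $2d+3$ groups of
$3q^3+2$ consecutive rungs, with two spare rungs before the first group
and two after every group. For each group, Lemma~\ref{lem:cut} gives a set
$S$ of two vertices in the subladder of the group, such that the subladders
before and after the group lie in different components of $H-S$. Since $s$
and $t$ are adjacent, one of these two components avoids $\{s,t\}$.
After reversing the ladder if necessary, this is the later component for
$d+2$ of the groups.

List the corresponding sets as $S_1,\ldots,S_{d+2}$, in their order along
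the ladder, and let $W_1,\ldots,W_{d+2}$ be the later components. Then
$\partial W_i=S_i$. The two spare rungs after the group of $S_i$ determine
a cycle $Z_i$ of $H_\cQ$ inside $W_i$. Thus $W_i$ is a pocket, and all
routes in $\cQ$ meet it.

Let $i\le d+1$. Both $S_i$ and $Z_i$ lie before the group of $S_{i+1}$, so
they avoid $W_{i+1}\cup S_{i+1}$. The latter set is connected and meets
$W_i$, so it is contained in $W_i$. Hence the sets
\[ R_i=W_i\sm(W_{i+1}\cup S_{i+1}) \]
are pairwise disjoint, and $Z_i$ lies in $R_i$.

Consider any route $P$ that meets all the $W_i$. Deleting the interior of
$P_{W_{i+1}}$ from $P_{W_i}$ leaves two disjoint paths from $S_i$ to
$S_{i+1}$ with inner vertices in $R_i$. We call this pair the $i$-th
\emph{passage} of $P$. If we replace it by the $i$-th passage of another
route, we again obtain a route; at most the direction in which
$P_{W_{i+1}}$ is traversed changes.

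Every edge of $Z_i$ belongs to the $i$-th passage of a member of $\cQ$, and
a passage contains no cycle. So two members have different $i$-th passages.
These passages have different vertex sets. Otherwise, replacing the heavier
by the lighter would give a lighter route for the same concept. Pick
$x_i\in R_i$ on exactly one of the two. As the passages can be chosen
independently, $\{x_1,\ldots,x_{d+1}\}$ is shattered by $\cR(H)$, a
contradiction.
\end{proof}

\noindent
Put $k=dh^2$, so that $k=O(d^9)$.

\begin{corollary} \label{cor:few}
If $\cQ$ is uniform, then the following hold in $H_\cQ$.
\begin{enumerate}
\item
Two disjoint paths are joined by at most $h^2$ pairwise disjoint paths
that have no inner vertex on them.
\item
A route $P\in\cQ$ has at most $k$ pairwise disjoint ears.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:ladder} and the
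Erd\H{o}s--Szekeres theorem. For the second, consider a family of disjoint
ears. By Lemma~\ref{lem:ears}, no $d+1$ of their spans are edge-disjoint.
So there are at most $d$ edges of $P$ such that every span contains one of
them. The ears whose span contains a given edge $f$ join the two components
of $P-f$, and hence there are at most $h^2$ of them.
\end{proof}

Let $\cQ$ be nonempty and uniform, and let $T$ be a depth-first tree of
$H_\cQ$ with root $s$. A path in $T$ is \emph{vertical} if it lies on a
path starting at the root. We call a vertex $x$ \emph{special} if it has an
ancestor $z$, other than its parent, that is adjacent in $H_\cQ$ to $x$ but
to no proper descendant of $x$. Such a vertex $z$ is a \emph{witness} for
$x$. The \emph{pieces} of a route $P\in\cQ$ are the subpaths that remain
when the edges outside $T$ are deleted from $P$. Each piece is the union of
two vertical paths that start at its \emph{top}, its vertex closest to the
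root.

\begin{lemma} \label{lem:pieces}
Every $P\in\cQ$ has at most $p=4k+1$ pieces and at most $2p(h^2+2k)$
special vertices.
\end{lemma}

\begin{proof}
For each piece $Y$ not containing $s$, walk upwards in $T$ from its top to
the next vertex of $P$. This vertex lies in another piece $X$. We call $Y$
a \emph{child} of $X$, and we call the walk the \emph{link} of $Y$. Links
are ears of $P$, and the child relation makes the pieces into a rooted
tree.

Suppose that a vertex of a piece $X$ has a descendant in another piece. On
the downward path between them, the first vertex of $P$ outside $X$ is the
top of a child of $X$. Pieces that are consecutive on $P$ are joined by an
edge of $H_\cQ$, one end of which is an ancestor of the other. So one of
any two consecutive pieces has a child.

If there are $n$ pieces, then at least $\lfloor n/2\rfloor$ have a child.
At least half of these have depths of the same parity in the tree of
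pieces. Choose one child for each of them. The links of the chosen children
have all their ends in distinct pieces. They share no inner vertex, since
an inner vertex determines the upper end of its link. By
Corollary~\ref{cor:few}, $\lfloor n/2\rfloor\le2k$, and so $n\le p$.

It remains to show that a vertical subpath $R$ of $P$ has at most $h^2+2k$
special vertices. Fix a witness for each of them. By the definition of a
witness, these are distinct. The witnesses outside $R$ lie on the path of
$T$ strictly above $R$, so there are at most $h^2$ of them by
Corollary~\ref{cor:few}. The edges that join special vertices to witnesses
on $R$ are ears of $P$. Every vertex is the lower end of at most one such
edge and the upper end of at most one. So these edges form disjoint paths,
and at least half of them are pairwise disjoint. Hence there are at most
$2k$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
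By Lemma~\ref{lem:reduction}, we may work with $\cR(H)$. We narrow an
arbitrary nonempty subclass to a single concept in four steps.
\begin{description}
\item[Step 1:]
Use $2d$ examples to reach a uniform class $\cQ$
(Lemma~\ref{lem:uniform}). The tree $T$ and the special vertices are
defined for this class and stay fixed.

\item[Step 2:]
The traces of $\cQ$ on the set of special vertices have size $d^{O(1)}$ by
Lemma~\ref{lem:pieces}. By Lemma~\ref{lem:small}, $O(d\log d)$ examples
narrow $\cQ$ to a class $\cQ'$ whose routes all contain the same special
vertices.

\item[Step 3:]
For $P\in\cQ'$, let $U(P)$ be the subtree of $T$ formed by the vertices of
$P$ and their ancestors. Choose $P$ so that $U=U(P)$ is inclusion-maximal.
The leaves of $U$, meaning its vertices without a child in $U$, lie on $P$
and differ from $s$.

Let $x\ne t$ be a leaf that is not special. Both neighbors of $x$ on $P$
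are ancestors of $x$, so one of them, say $z$, is not its parent. As $z$ is
not a witness for $x$, it is adjacent to a proper descendant $y$ of $x$.
The edge $zy$ and the tree path from $y$ to $x$ form an ear of $P$. Its
span is the edge $zx$, and its interior consists of proper descendants of
$x$. Distinct leaves give distinct spans and disjoint interiors. By
Lemma~\ref{lem:ears}, there are at most $d$ such leaves.

Present them as positive examples, and let $\cQ''$ be the version space.
Every $P'\in\cQ''$ contains these leaves, the special leaves and $t$.
Hence $U\seq U(P')$, and maximality gives $U(P')=U$.

\item[Step 4:]
For $P\in\cQ''$, let $\delta(P)$ be the set of edges of $U$ with exactly
one end on $P$. This set determines $V(P)$, because $s\in V(P)\seq V(U)$.
Since $2p$ vertical paths cover $V(P)$, the tree $U$ has at most $2p$
leaves. So at most $2p+1$ edges of $U$ leave any one piece, and
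$|\delta(P)|\le p(2p+1)$.

The sets $\delta(P)$ shatter no set of $5d$ edges. Otherwise $\cR(H)$ would
have at least $32^d>(10e)^d$ traces on the at most $10d$ ends of these
edges. By Lemma~\ref{lem:small}, some $\delta(P)$ is distinguished from all
the others by $O(d\log d)$ edges. The ends of these edges form a teaching
set for $P$ in $\cQ''$.
\end{description}
In total we have used $O(d\log d)$ examples.

For the dual VC-dimension, suppose that $P_1,\ldots,P_m\in\cR(H)$ attain
all membership patterns. For $j\ge2$, the class $\{P_1,P_j\}$ is uniform,
because a cycle in the union of two paths meets both. The edges of $P_j$
outside $P_1$ split into ears of $P_1$. Taking every second ear along $P_j$
gives disjoint ears, so there are at most $2k$ ears by
Corollary~\ref{cor:few}. Consequently $V(P_1)\cap V(P_j)$ is a union of at
most $2k+1$ intervals of $P_1$. The membership pattern therefore changes at
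most $(m-1)(4k+2)$ times along $P_1$. Since $2^{m-1}$ patterns occur on
$P_1$, we get $m=O(\log k)=O(\log d)$.
\end{proof}

A \emph{sample compression scheme} maps each sample that is consistent with
some concept to a subsample and some additional bits, from which a set
consistent with the whole sample is reconstructed. Its size bounds the
number of retained examples plus the number of bits. Moran and
Yehudayoff~\cite{MY2016} proved that a class of VC-dimension $d\ge1$ and
dual VC-dimension $d^*\ge1$ has such a scheme of size $O(n\log n)$ with
$n=O(dd^*)$. Together with Theorem~\ref{th:path}, this gives:

\begin{corollary} \label{cor:compression}
Under the assumptions of Theorem~\ref{th:path}, the class $\cC$ has a
sample compression scheme of size $O(d\log^2 d)$.
\end{corollary}

\paragraph{Directions for Further Research.}
Is the RTD of paths and cycles linear in the VC-dimension? In our proof,
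the logarithm enters only through Lemma~\ref{lem:small}. \\
Do these classes have compression schemes of linear size? \\
Which disconnected graphs $G$ satisfy
$\RTD(\cC_{con}(G))=\VCD(\cC_{con}(G))+1$?

\end{document}
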